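# How Many Points Can k Features Tell Apart?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that some $k$ features suffice to tell $m$ points apart. How many of the points can an efficient algorithm tell apart with $k$ features of its own choosing? Greedy entropy maximization guarantees $m^{1-1/e}\approx m^{0.632}$. We show that, up to factors $m^{o(1)}$, the answer is
$$k\,(m/k)^{\gamma},\qquad \gamma=\frac{1}{2-\lg(2-1/e)}=0.7732\ldots$$
A deterministic polynomial-time algorithm achieves this whenever $k/\lg m\to\infty$. For $k=m^{\beta+o(1)}$ with any fixed $0<\beta<1$, no polynomial-time algorithm does better by a factor $m^{\epsilon}$ unless NP = RP. In particular, the maximum distinct points problem, also known as partial VC dimension, is hard to approximate within $m^{0.226}$. We also determine the corresponding threshold for the Rényi entropy of every order.

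## 1 Introduction

One purpose of feature selection is to keep objects identifiable while recording few of their attributes. Charikar, Guruswami, Kumar, Rajagopalan and Sahai [6] formalized this in three ways. The *distinct vectors* problem asks for the fewest dimensions on which all $m$ points differ. The *maximum distinct points* problem asks for $k$ dimensions with the most distinct projections. The *entropy maximization* problem asks for $k$ dimensions on which the projection of a random point has the largest entropy. They gave a logarithmic approximation for the first problem and a $(1-1/e)$-approximation for the third. For the second they gave a reduction from DENSEST SUBGRAPH.

We study a question that lies between these problems. Suppose that $k$ dimensions do separate all the points, and that we cannot afford a logarithmic overrun of the budget. How many distinct points can we keep?

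Entropy maximization suggests an answer. The optimal entropy is $\lg m$, so the greedy algorithm reaches entropy $(1-1/e)\lg m$ and hence at least $m^{1-1/e}$ distinct points. Since $1-1/e$ is usually the threshold for covering problems, one might expect this to be optimal. It is not.

**Our contributions.** We find the optimal exponent, for a budget of $ck$ dimensions with any constant $c>0$. The main algorithmic idea is a greedy procedure whose objective changes at every step. It maximizes a Rényi entropy whose order decreases along a prescribed curve as the budget is spent. On its own this gives $m^{0.706}$ distinct points. Started from a suitable small set of dimensions, it gives the optimal bound. The matching hardness result hides each bit of a point behind a random element of a hard coverage instance.

**Computational vs. extremal bounds.** Alon, Moshkovitz and Solomon [2] asked how many distinct projections onto $\alpha k$ coordinates are guaranteed to *exist* among $m$ distinct vectors in $\{0,1\}^k$. For fixed $\alpha$ and $m$ polynomial in $k$, their answer is $k(m/k)^{1/(2-\lg(1+\alpha))}$, up to lower-order factors. Our threshold is this expression at $\alpha=1-1/e$. So in the worst case, an efficient algorithm with $k$ dimensions does as well as an unbounded algorithm with $(1-1/e)k$ dimensions, and no better. The extremal theorem implies neither direction, because it starts with the separating coordinates in hand.

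**Related work.** The distinct vectors problem is also called test set, and its approximation threshold is $\ln m$ [4]. Bazgan, Foucaud and Sikora [3] studied maximum distinct points under the name MAX PARTIAL VC DIMENSION. For general Boolean instances they gave the ratio $\min\{2^k,m\}/(k+1)$, and they excluded an approximation scheme unless P = NP. Under the Exponential Time Hypothesis (ETH), the reduction of [6] combined with [13] gives an almost polynomial hardness factor. Manurangsi [14] proved tight hardness for VC dimension under Gap-ETH, which concerns the range $k\le\lg m$. We know of no earlier polynomial-factor hardness for maximum distinct points based on NP, and of no earlier tight bound on its exponent.

Several of our tools have precedents.

- Greedy algorithms with a time-dependent objective are used in submodular maximization, where the weights of two terms vary [10].
- The exponent $\lg(1+\alpha)$ appears in the extremal work of Bollobás and Radcliffe [5].
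- Our Lemma 5 is a constructive substitute for the sparse Kruskal–Katona theorem of [2]. It uses the compression method of Alon [1] and Frankl [9].
- Our hard instances combine the unions of random cubes in [2] with Feige's coverage instances [8].

## 2 A family of separation objectives

The input is a collection $S$ of $m\ge2$ points with $n$ dimensions, and an integer $k\le m$. Entries may come from any alphabet in our algorithms, and are Boolean in our hardness results. We write $\lg$ for $\log_2$ and put $L=\lg m$.

A set $K$ of dimensions partitions $S$ into *cells*, the maximal groups of points that agree on $K$. We call $S$ *$k$-separable* if some set of at most $k$ dimensions has only singleton cells. Define
$$\Phi_\theta(S,K)=\sum_{\text{cells }A}|A|^\theta .$$
We omit $S$ when it is clear. Thus $\Phi_0(K)$ is the number of distinct projections. For $\theta\in[0,1]$, adding dimensions or points never decreases $\Phi_\theta$.

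The Rényi entropy of order $\rho\neq1$ of the projection of a uniformly random point is
$$H_\rho(K)=\frac1{1-\rho}\lg\frac{\Phi_\rho(K)}{m^\rho}.$$
It is nonincreasing in $\rho$, and its limit $H_1$ at $\rho=1$ is the Shannon entropy. The two maximization problems of [6] are therefore the cases $\rho=0$ and $\rho=1$. On a $k$-separable input, the optimum of $H_\rho$ is $\lg m$ for every $\rho$.

For $0\le\rho<1$ and $c\ge0$, let
$$\lambda_\rho(c)=\lg\bigl(2-(2-2^\rho)e^{-c}\bigr),\qquad \gamma_\rho(c)=\frac1{2-\lambda_\rho(c)}.$$
Direct calculation gives
$$\lambda_\rho(0)=\rho,\qquad \lambda_\rho'=\frac{2^{1-\lambda_\rho}-1}{\ln2}. \tag{1}$$
Hence $\lambda_\rho$ is increasing and concave, with values in $[\rho,1)$ and derivative at most $1/\ln 2$.

**Our results.** For a $k$-separable input with $k/L\to\infty$, we find at most $ck$ dimensions with $\Phi_\rho\ge k(m/k)^{\gamma_\rho(c)}m^{-o(1)}$ (Theorem 6). If the best $k$ dimensions give only $\delta m$ distinct points, the exponent becomes $\gamma_\rho(c\delta)$ (Theorem 7). The bound for separable inputs is optimal for all $\rho\in[0,1)$, all $c>0$, and every polynomial relation between $k$ and $m$ (Theorem 9). Theorem 12 extends the picture to Rényi entropies of all orders.

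## 3 Algorithms for separating points

### 3.1 Greedy with a decreasing order

**Intuition.** A cell $A$ should be valued by the number of pieces into which we will eventually cut it. That number is $|A|$ if the remaining budget is unlimited, and $1$ if no budget remains. We use the estimate $|A|^\theta$ in between. Equation (1) describes how fast $\theta$ may fall so that a good dimension always compensates for the drop.

**The Algorithm.** The procedure is given in Figure 1. Throughout, real quantities can be computed to relative error $m^{-O(1)}$, which affects only lower-order terms. We omit this rounding.

> Input: a starting set $K_0$, a number of steps $t$, and a final order $\rho\in[0,1)$.
>
> 1. Set $K=K_0$ and $\theta_i=\lambda_\rho\bigl(i/(k+L)\bigr)$ for $0\le i\le t$.
> 2. For $i=t-1,t-2,\ldots,0$, add to $K$ a dimension $j$ maximizing $\Phi_{\theta_i}(K\cup\{j\})$.
> 3. Return $K$.

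Figure 1: Algorithm Greedy$(K_0,t,\rho)$

The analysis starts by comparing the Havrda–Charvát entropy [11] with the Shannon entropy $H$, measured in bits. For a probability vector $p$ with positive entries, write $T_\theta(p)=\sum_i p_i^\theta-1$.

**Lemma 1** *For all $\theta\in[0,1]$, we have $T_\theta(p)\ge(2^{1-\theta}-1)H(p)$.*

*Proof.* With one outcome both sides vanish. Consider two outcomes with probabilities $x\le1/2$ and $1-x$, and entropy $H$. Equality holds at $x=1/2$, so assume $x<1/2$, and hence $0<H<1$. It suffices to show that
$$f(u)=x^{1-u}+(1-x)^{1-u}-H\,2^u-(1-H)$$
is nonnegative for $u\ge0$.

The function $f$ is a nontrivial linear combination of four distinct exponentials. By Rolle's theorem it has at most three real zeros, counted with multiplicity. Two of them are at the origin, since $f(0)=f'(0)=0$. The standard inequality $H\ge4x(1-x)$ gives
$$f(-1)=H/2-2x(1-x)\ge0,$$
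while $f(u)\to H-1<0$ as $u\to-\infty$. So the third zero lies in $(-\infty,-1]$. Thus $f$ has no positive zero. As $f(u)\to+\infty$ for $u\to+\infty$, it is positive on $(0,\infty)$.

For more outcomes, let $p'=(p_2,p_3,\ldots)/(1-p_1)$. Then
$$T_\theta(p)=T_\theta(p_1,1-p_1)+(1-p_1)^\theta\, T_\theta(p'),$$
$$H(p)=H(p_1,1-p_1)+(1-p_1)H(p').$$
Since $(1-p_1)^\theta\ge1-p_1$, the claim follows by induction. ■

Fix a nonempty set $K^*$ of at most $k$ dimensions. For a set $A$ of points, let $H_A$ be the entropy of the projection onto $K^*$ of a uniformly random point of $A$.

**Lemma 2** *For every $K$ and every $\theta\in[0,1]$, some $j\in K^*$ satisfies*
$$\Phi_\theta(K\cup\{j\})\ \ge\ \sum_{\text{cells }A\text{ of }K}|A|^\theta\Bigl(1+\frac{2^{1-\theta}-1}{k}\,H_A\Bigr).$$

*Proof.* Let $p_{A,j}$ be the distribution of the $j$th entry of a uniformly random point of $A$. Adding $j$ increases $\Phi_\theta$ by exactly $\sum_A|A|^\theta\,T_\theta(p_{A,j})$. By Lemma 1 and subadditivity of entropy,
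$$\sum_{j\in K^*}T_\theta(p_{A,j})\ge(2^{1-\theta}-1)\sum_{j\in K^*}H(p_{A,j})\ge(2^{1-\theta}-1)H_A .$$
Averaging over $j\in K^*$ proves the lemma. ■

**Lemma 3** *If $S$ is $k$-separable, the output $K$ of* Greedy$(K_0,t,\rho)$ *satisfies $\Phi_\rho(K)\ge\Phi_{\theta_t}(K_0)$.*

*Proof.* Let $K^*$ separate $S$, so that $H_A=\lg|A|\le L$. Consider step $i$ and put $a=2^{1-\theta_i}-1\in[0,1]$. By (1) and concavity,
$$\theta_{i+1}-\theta_i\le \frac{a}{(k+L)\ln2}.$$
Using $1+x\ge e^{x/(1+x)}$, we get
$$1+\frac{a\lg|A|}{k}\ \ge\ \exp\Bigl(\frac{a\lg|A|}{k+L}\Bigr)\ \ge\ |A|^{\theta_{i+1}-\theta_i}. \tag{2}$$
By Lemma 2, the dimension chosen in step $i$ therefore satisfies $\Phi_{\theta_i}(K\cup\{j\})\ge\Phi_{\theta_{i+1}}(K)$. Chain these inequalities and use $\theta_0=\rho$. ■

In particular, when $k/L\to\infty$, Greedy$(\emptyset,k,0)$ already finds $m^{\lg(2-1/e)-o(1)}$ distinct points, and $\lg(2-1/e)=0.7067\ldots$

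### 3.2 Choosing the starting set

**Intuition.** Lemma 3 gives more when the starting cells are small: if they have size $s$, then $\Phi_\theta(K_0)=ms^{\theta-1}$. We show that $o(k)$ dimensions can either put many points into cells of size at most $s$, or directly produce about $ks$ distinct points. Balancing these two outcomes gives the exponent $\gamma$.

We first make the points sparse by compression [1, 9].

**Lemma 4** *Let $X$ be a set of $M$ distinct vectors with dimension set $J$. In polynomial time one can compute a set $X'$ of $M$ distinct vectors in $\{0,\ldots,M-1\}^J$, each with at most $\lg M$ nonzero entries, such that $\Phi_\theta(X',K)\le\Phi_\theta(X,K)$ for all $K\subseteq J$ and $\theta\in[0,1]$.*

*Proof.* Rename the values in each dimension so that they lie in $\{0,\ldots,M-1\}$. A *$j$-fiber* is a maximal set of points that agree outside $j$. To *compress* $j$, replace the $j$th entries within each $j$-fiber $F$ by $0,\ldots,|F|-1$. The points remain distinct.

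If $j\notin K$, the cell sizes of $K$ do not change. If $j\in K$, consider a cell of $K\setminus\{j\}$. It is a union of $j$-fibers $F$, and dimension $j$ divides it into cells of $K$. Before compression, any $i$ of these cells contain at most $\sum_F\min\{|F|,i\}$ points in total. Afterwards, the cells with values $0,\ldots,i-1$ contain exactly that many. So the new sizes majorize the old ones. The function $x^\theta$, given the value $0$ at $0$, is concave. Hence $\Phi_\theta$ does not increase.

Every compression that changes the set lowers the sum of all entries. After at most $M^2|J|$ of them we reach a set $X'$ that no compression changes. This set is closed under replacing an entry by $0$, so a point with $i$ nonzero entries forces $M\ge2^i$. ■

**Lemma 5** *Let $X$ be a set of $M\le m$ distinct vectors with dimension set $J$, where $|J|\le N$. Let $t$ be an integer with $4L\le t\le N$, and let $s\ge1$. Put*
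$$d=\Bigl\lceil \frac{L}{\lg(t/L)}\Bigr\rceil,\qquad D=\sum_{i\le d}\binom{\lfloor L\rfloor}{i}.$$
*In deterministic polynomial time one can find $K\subseteq J$ with $|K|\le t$ such that one of the following holds:*

*(a) $\Phi_\theta(X,K)\ge\frac M2\bigl(\frac t{2N}\bigr)^d s^{\theta-1}$ for all $\theta\in[0,1]$;*

*(b) $\Phi_0(X,K)\ge\min\bigl\{\frac M4,\frac{st}{8LD}\bigr\}$.*

*Proof.* If $|J|\le t$, then $K=J$ satisfies (b). Assume $|J|>t$. By Lemma 4, we may assume that every point has at most $\lg M\le L$ nonzero entries.

Identify a point $x$ with its set of *pairs* $\{(j,x_j):x_j\ne0\}$. For a set $B$ of pairs, let $m_B$ be the number of points containing $B$. Call $x$ *rare* if it contains a set $B$ with $|B|\le d$ and $m_B\le s$. A point has at most $M$ subsets, so this can be tested in polynomial time.

*Case 1: at least $M/2$ points are rare.* Fix a witness $B$ for each rare point $x$. If $K$ contains all the dimensions occurring in $B$, then the cell $A(x)$ of $x$ has size at most $m_B\le s$. Since $d\le t/2$, a uniformly random $t$-subset of $J$ contains these dimensions with probability at least $(t/2N)^d$. The method of conditional expectations therefore finds a set $K$ for which at least $\frac M2(t/2N)^d$ points lie in cells of size at most $s$. As $\Phi_\theta(X,K)=\sum_x|A(x)|^{\theta-1}$, this gives (a).

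*Case 2: at least $M/2$ points are not rare.* Put $\tau=L/t\le1/4$ and
$$Z(B)=\bigl\{\text{pairs }z:\ m_{B\cup\{z\}}>\max\{s,\tau m_B\}\bigr\}.$$
Every point has at most $L$ pairs, so $\sum_z m_{B\cup\{z\}}\le Lm_B$. Hence
$$|Z(B)|\le\min\{t,\ Lm_B/s\}. \tag{3}$$

Let $x$ be a point that is not rare. Start with $B=\emptyset$. While some $z\in x$ has $m_{B\cup\{z\}}\le\tau m_B$, add $z$ to $B$. After $d$ additions we would have $m_B\le\tau^dM\le1\le s$, making $x$ rare. So the process stops at a set $B_x$ with $|B_x|<d$.

Every $z\in x$ now satisfies $m_{B_x\cup\{z\}}>\tau m_{B_x}$, because the process stopped. It also satisfies $m_{B_x\cup\{z\}}>s$, because $x$ is not rare. Thus $x\subseteq Z(B_x)$.

Let $\mathcal B$ be the family of distinct sets $B_x$. Each point contains at most $D$ members of $\mathcal B$, so $\sum_{B\in\mathcal B}m_B\le MD$. By (3), each $Z(B)$ has size at most $t$, and these sizes sum to at most $LMD/s$. Pack the sets $Z(B)$, $B\in\mathcal B$, by first fit into bins of capacity $t$. All bins but at most one are more than half full, so there are at most $1+2LMD/(st)$ bins. Some bin therefore holds $Z(B_x)$ for at least
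$$\frac{M/2}{1+2LMD/(st)}\ \ge\ \min\Bigl\{\frac M4,\frac{st}{8LD}\Bigr\}$$
points $x$. Let $K$ consist of the dimensions occurring in that bin. These points vanish outside $K$, so they are distinct on $K$. This gives (b). ■

**The Algorithm.** Figure 2 combines the two procedures. We write $q=\lg(k/L)$.

> 1. Set $N=\lceil2k\ln q\rceil$ and $J=$ Greedy$(\emptyset,N,0)$. Let $X$ be the set of distinct projections of $S$ onto $J$.
> 2. Apply Lemma 5 to $X$ with $t=\lfloor ck/q\rfloor$ and $s=(m/k)^{\gamma_\rho(c)}$. Call the result $K_0$.
> 3. Return Greedy$(K_0,\lfloor ck\rfloor-t,\rho)$, run on $S$.

Figure 2: Algorithm Separate

**Theorem 6** *Fix $\rho\in[0,1)$ and $c>0$. Suppose that $S$ is $k$-separable and that $q=\lg(k/\lg m)$ exceeds a suitable constant. Then Algorithm* Separate *runs in deterministic polynomial time and returns a set $K$ with $|K|\le ck$ and*
$$\Phi_\rho(K)\ \ge\ k\,(m/k)^{\gamma_\rho(c)}\cdot m^{-O(\lg q/q)}.$$

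*Proof.* The bounds on the running time and on $|K|$ are immediate. Put $\Lambda=m^{\lg q/q}=q^{L/q}$, and write $x\gtrsim y$ for $x\ge y\Lambda^{-O(1)}$. Since $k\le m$, we have $q\le L$. Since $q^u\ge qu$ for $u\ge1$, we also have $L\le\Lambda$. We must show that $\Phi_\rho(K)\gtrsim ks$.

In Step 1 we have $N/(k+L)\ge\ln q$, and $\lambda_0(\ln q)=\lg(2-1/q)\ge1-1/q$. Lemma 3 gives $M=|X|\ge m^{1-1/q}\gtrsim m$.

In Step 2, for large $q$, we have $t/L\ge2^{q/2}\ge 4$ and $2\le 2N/t\le q^2$. So Lemma 5 applies, with $d\le3L/q$. It follows that
$$D\le(eq/3)^{3L/q}\le\Lambda^3,\qquad (t/2N)^d\ge\Lambda^{-6}.$$

If outcome (b) holds, then $\Phi_\rho(K)\ge\Phi_0(X,K_0)\gtrsim\min\{m,ks\}=ks$.

Suppose that outcome (a) holds, and put $\lambda=\lambda_\rho(c)$. Step 3 starts from the order
$$\theta=\lambda_\rho\Bigl(\frac{\lfloor ck\rfloor-t}{k+L}\Bigr)\ge\lambda-O(1/q).$$
By Lemma 3,
$$\Phi_\rho(S,K)\ge\Phi_\theta(S,K_0)\ge\Phi_\theta(X,K_0)\gtrsim ms^{\theta-1}\gtrsim ms^{\lambda-1}.$$
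The last quantity equals $ks$, because $s^{2-\lambda}=m/k$. ■

**Remarks.** (i) If $k\ge m^{\Omega(1)}$, the factor lost in Theorem 6 is only polylogarithmic in $m$.

(ii) In the excluded range $k=O(\lg m)$, exhaustive search takes time $n^{O(\lg m)}$. The problem is therefore not NP-hard there, unless NP has quasi-polynomial algorithms.

### 3.3 Partially separable inputs

Now suppose that $k$ dimensions separate only a constant fraction of the points. Greedy may then be drawn towards cells that cannot be split further. When this happens, it exposes a weighting of the points under which the separable ones are underrepresented. We discount the points by that weighting and start again, as in the filtering method of robust statistics [7].

**Theorem 7** *Fix $\rho\in[0,1)$, $c>0$, $\delta\in(0,1]$ and $\epsilon>0$. Suppose that some $k$ dimensions give at least $\delta m$ distinct points, and that $k/\lg m$ is sufficiently large. In deterministic polynomial time one can find $K$ with $|K|\le ck$ and $\Phi_\rho(K)\ge k(m/k)^{\gamma_\rho(c\delta)}m^{-\epsilon}$.*

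*Proof.* Let $G$ be a set of at least $\delta m$ points that are distinct on $K^*$, where $|K^*|\le k$. Fix a constant $0<\delta'<\delta$ close to $\delta$.

A set $A$ of points has at least $|G\cap A|$ projections onto $K^*$. For a given number of projections, concavity shows that the entropy is least when all but one of them occur exactly once. Hence
$$H_A\ge\frac{|G\cap A|-1}{|A|}\lg|A|\ \ge\ \frac{|G\cap A|}{|A|}\lg|A|-1. \tag{4}$$

Run Greedy on a subset $S'\subseteq S$ with the slower schedule $\theta_i=\lambda_\rho(\delta'i/(k+L))$. Say that step $i$ *succeeds* if the chosen dimension satisfies
$$\Phi_{\theta_i}(S',K\cup\{j\})\ge(1-1/k)\,\Phi_{\theta_{i+1}}(S',K).$$
Give each point in a current cell $A$ the weight $w_x=|A|^{\theta_i-1}\lg|A|$, and put $w_x=0$ outside $S'$. Let $a=2^{1-\theta_i}-1$. If $w(G)\ge\delta'w(S)$, then Lemma 2 and (4) give
$$\Phi_{\theta_i}(S',K\cup\{j\})\ge\sum_A|A|^{\theta_i}\Bigl(1-\frac1k+\frac{a\delta'\lg|A|}{k}\Bigr).$$
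By (2), with $a\delta'$ in place of $a$, the step then succeeds. So a failed step yields explicit weights with $w(G)<\delta'w(S)$.

Maintain a vector $y\in[0,1]^S$, initially all ones, and let $S'$ be its support. Run Algorithm Separate on $S'$ with the slower schedule, with $N=\lceil2k\ln q/\delta'\rceil$ and $s=(m/k)^{\gamma_\rho(c\delta')}$. Here $m$, $L$ and $q$ keep their original values. If a step fails, subtract from $y$ the largest multiple of $w$ that keeps $y$ nonnegative, and restart.

Each restart shrinks $S'$, so there are at most $m$ restarts. No restart decreases $y(G)-\delta'y(S)$, so $|S'|\ge y(G)\ge(\delta-\delta')m$ throughout. In the final run all $O(k\lg q)$ steps succeed, and their factors $1-1/k$ multiply to at least $q^{-O(1)}$. The proof of Theorem 6 now gives $\Phi_\rho(K)\gtrsim k(m/k)^{\gamma_\rho(c\delta')}$. The theorem follows by taking $\delta'$ close enough to $\delta$ and $q$ large enough. ■

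## 4 Hardness of separating points

We use Feige's theorem [8], in the form recorded by Kapralov, Post and Vondrák [12, Section 2]. For all fixed $c_0,\eta'>0$, given a family $\mathcal T$ of subsets of $U$ and an integer $h$, it is NP-hard to distinguish the following cases. Either some $h$ sets cover $U$, or any $\ell\le c_0h$ sets cover at most a fraction $1-(1-1/h)^\ell+\eta'$ of $U$. This holds even when $|\mathcal T|=O(h)$.

We may assume that $h$ is large, since otherwise exhaustive search applies. Taking $\eta'=\eta/2$ and $e^{-c_0}\le\eta$ gives the following restatement.

**Lemma 8** *For every $\eta>0$, it is NP-hard to distinguish the following cases, even when $|\mathcal T|=O(h)$.*

*YES: some $h$ sets of $\mathcal T$ cover $U$.*

*NO: for every $\ell\ge0$, any $\ell$ sets of $\mathcal T$ leave at least a fraction $e^{-\ell/h}-\eta$ of $U$ uncovered.*

**Theorem 9** *Fix $\rho\in[0,1)$, $c>0$, $\beta\in(0,1)$ and $\epsilon>0$. For Boolean inputs with $k=m^{\beta+o(1)}$ and $n=O(k)$, it is NP-hard under randomized reductions to distinguish the following cases.*

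*YES: $S$ is $k$-separable.*

*NO: every $K$ with $|K|\le ck$ has $\Phi_\rho(K)\le k(m/k)^{\gamma_\rho(c)}m^\epsilon$.*

*Proof.* Write $\lambda=\lambda_\rho(c)$ and $\gamma=\gamma_\rho(c)$. Start from an instance of Lemma 8 with $\eta=\epsilon/4$, and set
$$L=\lceil(\lg h)/\beta\rceil,\quad m=2^L,\quad b=\lceil\gamma(1-\beta)L\rceil,\quad s=2^b,\quad k=bh+L-b.$$
Then $k=m^{\beta+o(1)}$ and $s=(m/k)^\gamma m^{o(1)}$.

There is one point for each pair $(z,w)$ consisting of a *key* $z\in\{0,1\}^{L-b}$ and a *message* $w\in\{0,1\}^b$. For each key $z$ and each $i\in\{1,\ldots,b\}$, draw an element $u(z,i)\in U$ uniformly and independently. There are two kinds of dimensions.

- The $L-b$ *key dimensions* hold the bits of $z$.
- For each $i$ and each $T\in\mathcal T$, dimension $(i,T)$ holds $w_i$ if $u(z,i)\in T$, and holds $0$ otherwise.

The construction takes polynomial time, and $n=O(k)$.

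In the YES case, take the key dimensions and all $(i,T)$ with $T$ in the cover. These $k$ dimensions determine $z$ and every $w_i$, whatever the random choices were.

In the NO case, fix a set $K$ with $|K|\le ck$. Suppose it contains $\ell_i$ dimensions of the form $(i,T)$, and that the corresponding sets $T$ leave a fraction $\nu_i$ of $U$ uncovered. The average of $\ell_i/h$ is at most $ck/(bh)$, which is at most $c+\eta$ for large $h$. By convexity, the average $\bar\nu$ of the $\nu_i$ satisfies
$$\bar\nu\ge e^{-c-\eta}-\eta\ge e^{-c}-2\eta .$$

Add all key dimensions to $K$, which can only increase $\Phi_\rho$. Let $r_z$ be the number of indices $i$ such that $u(z,i)\in T$ for some $(i,T)\in K$. The points with key $z$ then form $2^{r_z}$ cells of size $2^{b-r_z}$. Thus
$$\Phi_\rho(K)\le\sum_zY_z,\qquad Y_z=2^{r_z}\,2^{\rho(b-r_z)}.$$
The variables $Y_z$ are independent and lie in $[0,s]$. By the AM–GM inequality,
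$$\mathbf E[Y_z]=\prod_{i=1}^b\bigl(2-(2-2^\rho)\nu_i\bigr)\le\bigl(2-(2-2^\rho)\bar\nu\bigr)^b\le(2^\lambda+2\eta)^b\le s^{\lambda+3\eta}.$$

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbf E[e^{Y_z/s}]\le e^{2\mathbf E[Y_z]/s}$. There are $m/s$ keys, so Markov's inequality gives, for every $y\geq 0$,
$$\Pr\Bigl[\sum_zY_z>2ms^{\lambda-1+3\eta}+sy\Bigr]\le e^{-y}.$$
There are at most $(n+1)^{ck}$ choices of $K$. Take $y=ck\ln(n+1)+2$. With probability at least $1-e^{-2}$, every such $K$ satisfies
$$\Phi_\rho(K)\le2ms^{\lambda-1+3\eta}+O(sk\lg n)\le k(m/k)^\gamma m^{3\eta+o(1)}.$$
The last step uses $\gamma(2-\lambda)=1$. Since $3\eta<\epsilon$, the theorem follows. ■

Taking $\rho=0$, $c=1$ and $\beta$ small gives the following consequence.

**Corollary 10** *Unless* NP = RP*, the maximum distinct points problem cannot be approximated in polynomial time within $m^{1-\gamma_0(1)-\epsilon}$ for any $\epsilon>0$, where $1-\gamma_0(1)=0.2267\ldots$ Nor can it be approximated within $n^C$ for any constant $C$.*

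## 5 Entropy maximization of every order

For orders above $1$, a single large cell makes the entropy small. The next theorem shows that efficient algorithms cannot avoid such a cell.

**Theorem 11** *Fix $c>0$. For Boolean inputs with $k=\Theta(m^{3/4})$, it is NP-hard under randomized reductions to distinguish $k$-separable inputs from inputs on which every set of at most $ck$ dimensions has a cell of size at least $e^{-4c}m/8$.*

*Proof.* Apply Lemma 8 with $\eta=e^{-2c}/2$, and let $g=h^2$. The points are the $m=g^2$ pairs $x=(v_1,v_2)\in\{1,\ldots,g\}^2$. For each point $x$ and each $i\in\{1,2\}$, draw $u(x,i)\in U$ uniformly and independently. For $i\in\{1,2\}$, $1\le v\le g$ and $T\in\mathcal T$, dimension $(i,v,T)$ holds $1$ exactly when $v_i=v$ and $u(x,i)\in T$. Put $k=2gh$.

In the YES case, the $k$ dimensions with $T$ in the cover determine $v_1$ and $v_2$.

In the NO case, fix $K$ with $|K|\le ck$. Let $\nu_{i,v}$ be the fraction of $U$ left uncovered by the sets $T$ with $(i,v,T)\in K$. For each $i$, the number of such sets averages at most $2ch$ over $v$. By convexity, $\nu_{i,v}$ averages at least $e^{-2c}-\eta=e^{-2c}/2$.

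The point $(v_1,v_2)$ vanishes on $K$ with probability $\nu_{1,v_1}\nu_{2,v_2}$, independently of the other points. So the expected number of vanishing points is at least $e^{-4c}m/4$. By the Chernoff bound, their number is below $e^{-4c}m/8$ with probability at most $\exp(-\Omega(h^4))$. There are only $\exp(O(h^3\lg h))$ choices of $K$, and a union bound completes the proof. ■

Define
$$R(\rho)=\begin{cases}\dfrac{\gamma_\rho(1)-\rho}{1-\rho}&\text{if }0\le\rho<1,\\[2mm] 1-1/e&\text{if }\rho=1,\\ 0&\text{if }\rho>1.\end{cases}$$
For example, $R(0)=0.773\ldots$, $R(1/2)=0.717\ldots$ and $R(1)=0.632\ldots$

**Theorem 12** *Fix $\rho\ge0$, and consider maximizing $H_\rho(K)$ subject to $|K|\le k$, on $k$-separable Boolean inputs with $k/\lg m\to\infty$. The ratio $R(\rho)-o(1)$ is achievable in polynomial time. Unless* NP = RP*, the ratio $R(\rho)+\epsilon$ is not achievable for any $\epsilon>0$.*

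*Proof.* The optimum is $\lg m$. For $\rho<1$, Theorem 6 gives $\Phi_\rho\ge m^{\gamma_\rho(1)-o(1)}$, which is the claimed ratio. Theorem 9 with small $\beta$ and $\epsilon$ gives the matching hardness.

For $\rho=1$, the algorithm is that of [6, Theorem 17]. For hardness, note that $H_1\le H_\sigma$ for every $\sigma<1$. As $\sigma\uparrow1$, we have $1-\gamma_\sigma(1)\sim(1-\sigma)/e$, and so $R(\sigma)\to1-1/e$. A ratio of $1-1/e+\epsilon$ for $H_1$ would thus beat $R(\sigma)$ for $H_\sigma$ when $\sigma$ is close to $1$.

For $\rho>1$, a cell containing a fraction $p$ of the points forces $H_\rho\le\frac\rho{\rho-1}\lg(1/p)$. By Theorem 11, it is hard to distinguish optimum $\lg m$ from optimum $O(1)$. ■

In particular, the $(1-1/e)$-approximation of [6] for Shannon entropy is optimal, even when $k$ dimensions separate all the points.

## 6 Further work

Three questions remain open.

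(i) **Logarithmic budgets**: What is the best exponent achievable in polynomial time when $k=\Theta(\lg m)$? The case $k=\lg m$, in which the Boolean input hides a full cube, is already of interest.

(ii) **Partial separability**: Is the exponent $\gamma_\rho(c\delta)$ of Theorem 7 optimal for $\delta<1$? Theorem 9 shows this only for $\delta=1$.

(iii) **Deterministic reductions**: Can the elements $u(z,i)$ in Theorem 9 be chosen explicitly? This would weaken the assumption from NP ≠ RP to P ≠ NP.
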